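\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\MMS}{\operatorname{MMS}}
\newcommand{\RMMS}{\operatorname{RMMS}}

\title{Residual Maximin Share: A Short Proof of the Exact Additive Frontier by Bag Filling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The residual maximin share ($\RMMS$) is the largest threshold at which an agent can still divide the remaining goods after bundles worth less than that threshold have been given away. Qin showed that, for $n\ge2$ agents and nonnegative additive valuations, its worst-case ratio to the maximin share ($\MMS$) is
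\[
\lambda_n=\frac{2d_n}{3d_n-1},
\]
where $d_n$ is the largest odd integer not exceeding $n$. That proof constructs extremal instances and imports the harder inequality, $\RMMS\ge\lambda_n\MMS$, which rests on the density balance lemma of Procaccia and Wang.

We give a short, self-contained proof of the whole theorem. The new part is a proof of the density balance lemma, with its sharp constant, by one rounding of an integer inequality and one pass of bag filling in arbitrary order. It treats odd and even $n$ together. For the matching upper bound we verify Qin's instance directly.
\end{abstract}

\section{Introduction}

In the fair division of indivisible goods, an agent's \emph{maximin share}~\cite{Budish2011} is the highest value that all $n$ parts of a partition of the goods can reach simultaneously. Lone-divider algorithms need more than one good partition of the original goods. They serve the agents in rounds, and an agent who has rejected the $k$ bundles handed out so far must be able to cut what is left into $n-k$ bundles that she would accept.

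\paragraph{Residual Maximin Share and its exact frontier.}
The highest acceptance threshold for which this is always possible is the \emph{residual maximin share} of Feige~\cite{Feige2025} and Akrami, Feige, Mahara, Mehlhorn, and Rathi~\cite{AkramiEtAl2026}. The main theorem of Qin~\cite{Qin2026} compares the two shares. For each $n\ge2$, with the infimum taken over nonnegative additive valuations,
\begin{equation}\label{eq:intro}
\boxed{\inf_{M,v:\ \MMS>0}\frac{\RMMS(M,v,n)}{\MMS(M,v,n)}=\lambda_n=\frac{2d_n}{3d_n-1}.}
\end{equation}

\paragraph{The density-balance obstacle.}
The upper bound in~\eqref{eq:intro} comes from an explicit instance. The lower bound is quoted in~\cite{Qin2026} without proof and goes back to the density balance lemma of Procaccia and Wang~\cite{ProcacciaWang2014,KurokawaEtAl2018}, whose analysis is described in~\cite{AmanatidisEtAl2017} as ``quite technical''. Akrami and Rathi~\cite{AkramiRathi2025} found a simple argument for the constant $2/3$. Since $\lambda_n>2/3$ for every $n$, their result does not give~\eqref{eq:intro}.

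\paragraph{Bag filling with the sharp constant.}
We prove the sharp lower bound in a few lines. Take a maximin partition and delete the goods that have been given away. Keep each part that still meets the threshold. Pour the other parts, whole and in any order, into bags, and close a bag when it meets the threshold. A closed bag is worth less than twice the threshold, so only the total value of the poured parts matters. We will need $r$ bags, and the fact that $r$ is an integer forces this total to be at least $2r-1$ times the threshold, which suffices.

\paragraph{Scope.}
Section~\ref{sec:exact} proves both directions of~\eqref{eq:intro} from the definitions and uses no outside result. Our contribution is the proof of the lower bound; the statements and the extremal instance are known. The separate results of~\cite{Qin2026} on min--max formulas, rigidity, and threshold cuts are neither used nor reproved.

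\section{Preliminaries}

Throughout, $n\ge2$, the set $M$ of goods is finite, and $v$ is a nonnegative additive valuation on $M$. Bundles may be empty. For $S\subseteq M$, let $\MMS_r(S;v)$ be the largest $t$ such that $S$ has a partition into $r$ bundles, each worth at least $t$. Put $\MMS(M,v,n)=\MMS_n(M;v)$.

\begin{definition}[Residual maximin share~\cite{Feige2025,AkramiEtAl2026}]
A threshold $t\ge0$ is \emph{residual self-feasible} if, for every $0\le k<n$, deleting any $k$ disjoint bundles, each worth less than $t$, leaves a set with a partition into $n-k$ bundles, each worth at least $t$. The supremum of these thresholds is $\RMMS(M,v,n)$.
\end{definition}

We omit the arguments $(M,v,n)$ when they are clear. As in~\cite{Qin2026}, let $q=\lfloor(n-1)/2\rfloor$ and $d=d_n$. Then
\begin{equation}\label{eq:parameters}
d=2q+1,\qquad d\le n\le d+1,\qquad \lambda_n=\frac{2d}{3d-1}=\frac{d}{d+q}.
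\end{equation}

\section{The Exact Additive RMMS/MMS Frontier}\label{sec:exact}

\subsection{The Lower Bound by Bag Filling}

Only the total value of the deleted goods matters for the lower bound.

\begin{theorem}[Density balance]\label{thm:lower}
Let $v$ be nonnegative and additive, and let $t=\lambda_n\MMS(M,v,n)$. If $0\le k<n$ and $U\subseteq M$ satisfies $v(U)\le kt$, then $M\setminus U$ has a partition into $n-k$ bundles, each worth at least $t$. In particular,
\[
\RMMS(M,v,n)\ge\lambda_n\MMS(M,v,n).
\]
\end{theorem}

\begin{proof}
The claim is trivial if $\MMS=0$. Otherwise scale $v$ so that $\MMS=d+q$, and hence $t=d$. It suffices to find $n-k$ disjoint bundles in $M\setminus U$ worth at least $d$ each, since leftover goods can join any one of them.

Fix a partition $P_1,\ldots,P_n$ of $M$ with $v(P_j)\ge d+q$ for all $j$. Call the sets $P_j\setminus U$ \emph{pieces}, and call a piece \emph{short} if it is worth less than $d$. Suppose there are $m$ short pieces, of total value $s$. The other $n-m$ pieces serve as bundles, so we need $r=m-k$ more, and we may assume $r\ge1$.

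\emph{Counting.} The short pieces come from $m$ parts that together lost value at most $kd$. Therefore
\begin{equation}\label{eq:sandwich}
mq+rd\;=\;m(d+q)-kd\;\le\;s\;<\;md\;=\;2mq+m.
\end{equation}
Comparing the two ends gives $rd<mq+m$. Both sides are integers and $m\le n\le d+1$, so $rd\le mq+d$, that is, $mq\ge(r-1)d$. Substituting this into the left end of~\eqref{eq:sandwich} yields
\[
s\ge(2r-1)d.
\]

\emph{Filling.} Put the short pieces into a bag one at a time. As soon as the bag is worth at least $d$, close it and start another. A closed bag is worth less than $2d$, because it was worth less than $d$ before it received its last piece. When $j\le r-1$ bags have been closed, the unused short pieces are worth at least $(2r-1)d-2jd\ge d$, so the next bag also closes. We thus obtain the $r$ missing bundles.

Finally, $k$ bundles worth less than $t$ each have total value at most $kt$. Hence $t$ is residual self-feasible.
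\end{proof}

The values of the goods can be arbitrary nonnegative reals: the rounding involves only the integers $m,r,q,d$.

\subsection{A Matching Witness}

The following instance and its obstruction are due to Qin~\cite[Theorem~4.3]{Qin2026}.

\begin{proposition}[Qin's sparse witness]\label{prop:witness}
Let $M$ consist of $2n-d$ high goods of value $d$, together with a low block $L$ made of $q$ triples of goods with values $(q,q,1)$. Then $\MMS\ge d+q$ and $\RMMS\le d$.
\end{proposition}

\begin{proof}
Split $L$ into $d=2q+1$ bundles worth $q$ each: the first two goods of each triple stand alone, and the $q$ third goods go together. (If $q=0$, this is a single empty bundle.) Add one high good to each of these bundles. Pair up the other $2(n-d)$ high goods into $n-d$ bundles worth $2d\ge d+q$. This gives $n$ bundles worth at least $d+q$ each.

Now let $t>d$ and delete the $q<n$ triples, each worth $d<t$. There remain $2n-d=2(n-q)-1$ high goods. In any partition of them into $n-q$ bundles, some bundle has at most one good and is worth at most $d$. So no $t>d$ is residual self-feasible.
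\end{proof}

\begin{theorem}[The exact factor]\label{thm:exact}
For every $n\ge2$, over nonnegative additive valuations,
\[
\boxed{\inf_{M,v:\ \MMS(M,v,n)>0}\frac{\RMMS(M,v,n)}{\MMS(M,v,n)}=\lambda_n=\frac{2d_n}{3d_n-1},}
\]
and the infimum is attained.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:lower}, every ratio is at least $\lambda_n$. The instance of Proposition~\ref{prop:witness} has ratio at most $d/(d+q)=\lambda_n$.
\end{proof}

\begin{corollary}[Plateaus and limit]\label{cor:plateaus}
The factor $\lambda_n$ depends on $n$ only through $q=\lfloor(n-1)/2\rfloor$, and it decreases to $2/3$ as $q$ grows.
\end{corollary}

\begin{proof}
By~\eqref{eq:parameters}, $\lambda_n=\dfrac{2q+1}{3q+1}=\dfrac23+\dfrac{1}{9q+3}$.
\end{proof}

\section{Related Work}\label{sec:prior}

Theorem~\ref{thm:lower} is the lower-bound half of the density balance lemma of Procaccia and Wang~\cite[Lemma~3.2]{ProcacciaWang2014}; see also the journal version with Kurokawa~\cite{KurokawaEtAl2018} and the restatement in~\cite[Lemma~4.4]{AmanatidisEtAl2017}. Its consequence for $\RMMS$ appears in~\cite{AkramiEtAl2026}. Qin~\cite{Qin2026} proved tightness for $\RMMS$, obtaining Theorem~\ref{thm:exact} and Corollary~\ref{cor:plateaus}. We have borrowed the parameters $q,d$ and the scale $\MMS=d+q$ from that construction.

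The closest argument to ours is that of Akrami and Rathi~\cite[Lemma~4.2 of the arXiv version]{AkramiRathi2025}, and we share its starting point of regrouping what is left of a maximin partition. They divide the pieces into three value classes, keep the top class, pair up the middle class, and discard the bottom class. This gives $2/3$. We use two classes and discard nothing in advance, and the rounding after~\eqref{eq:sandwich} then gives $\lambda_n$.

Bag filling is standard. It is the next-fit rule for bin covering of Assmann, Johnson, Kleitman, and Leung~\cite{AssmannEtAl1984}, and Hummel and Hetland~\cite{HummelHetland} combine a bound of the same $2r-1$ form with the lone-divider method. Here we apply the rule to the short pieces instead of to individual goods.

By analyzing a sorted greedy partition, Akrami, Ashuri, and Mehlhorn~\cite{AkramiAshuriMehlhorn2026} proved that $\RMMS$ is at least $2n/(3n-1)$ times the AnyPrice share for nonnegative rational additive valuations. That benchmark dominates $\MMS$, and we make no claim about it. Their constant equals $\lambda_n$ for odd $n$ and is smaller for even $n$.

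\section{Conclusion}

For nonnegative additive valuations and every $n\ge2$, the exact $\RMMS/\MMS$ frontier follows from inequality~\eqref{eq:sandwich}, bag filling, and one explicit instance. The proof also accounts for two features of the result.
\begin{enumerate}[leftmargin=2em]
\item \textbf{Origin of the Plateaus:} The counting step uses the number of agents only through $m\le d+1$. This holds for both $n=2q+1$ and $n=2q+2$, so one computation covers both.
\item \textbf{Construction of the Residual Partition:} Given a maximin partition, a single pass through its pieces, in any order, produces the required $n-k$ bundles without splitting any piece.
\end{enumerate}

\end{document}
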